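# FOCUS Revisited: Convergence via a Noiseless Shadow Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model for each group of similar agents while it learns the groups. The FOCUS algorithm of Chu et al. does this with soft labels and local SGD. Its main theorem asserts convergence of the labels and the models for smooth, strongly convex losses. We give a short analysis that compares FOCUS with a noiseless sequence using the same random aggregation weights. The noise can then be bounded without knowing whether the clustering is correct, and a single pathwise induction handles both convex losses and linear models. The theorem is false as printed, so we prove a corrected version. For convex losses, the model bound holds under the original hypotheses once a cluster-size factor is removed from its rate, and its dependence on the number of local steps improves from cubic to linear. The label bound holds with high probability under a margin condition. Counterexamples show that these corrections cannot be omitted.

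## 1 Introduction

When the agents of a federated system hold different data, a single model may serve some of them badly. Chu et al. (2022) address this with FOCUS, which alternates between updating soft cluster labels and training a model for each cluster. Their main result is a convergence theorem for smooth, strongly convex losses (their Theorem 4.5), with a companion for linear models (their Theorem 4.2). Their fairness comparisons start from the limit that these theorems describe, and we do not revisit those comparisons.

The analysis must deal with a feedback loop: accurate labels require accurate models, and conversely. The original argument expands the squared error of a virtual average of the local models, bounds five resulting terms, and carries them through an induction in expectation. A second such calculation treats linear models. We ask: *can the noise be removed before the feedback loop is analyzed?*

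It can. Alongside FOCUS we run a *shadow sequence*, which takes exact gradient steps but copies the aggregation weights of the actual run. An average of contractions is a contraction for any weights, so the two runs stay close even if the labels are wrong. The rest of the analysis is a scalar recursion.

A proof of the literal published statement is not possible. The original argument uses its E-step estimate in every round without showing that the models remain where that estimate is valid. It also drops the normalization of the aggregation weights. Both gaps lead to counterexamples.

**Technical contributions.**

- We prove the corrected theorem from four elementary lemmas and one induction. No result of Chu et al. is used.
- For convex losses, we recover the published model bound whenever no cluster has more than $M$ agents, where $M$ is the number of clusters. We also recover it for all cluster sizes at step size $\beta/\sqrt T$ with $T$ large. The error terms improve from $Kr$ and $K^3$ to $r^2$ and $K$.
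- We obtain the linear case from the same induction by changing only the noise estimate.
- We give one-dimensional counterexamples to the printed statements.

## 2 Related work

**Clustered federated learning.** The closest work is Chu et al. (2022), and we know of no other proof of their theorem. The initialization radius and the comparison of losses with two quadratics in our Lemma A.1 are theirs. We apply that comparison to time averages. Ghosh et al. (2020) analyze hard assignments, while Marfoq et al. (2021) and Ruan and Joe-Wong (2022) study other soft-clustering methods. Balakrishnan et al. (2017) and Ghosh (2026) prove local contraction results for EM. These results concern different updates, since a FOCUS label accumulates an agent's losses over all previous rounds.

**Local SGD as a contraction.** Treating local training as a contractive map is an established idea (Malinovsky et al., 2020). Wang et al. (2022) measure heterogeneity by the drift of this map at the optimum, and they compare local SGD with local gradient descent. Mangold et al. (2025) bound the resulting bias by $O(K\eta)$. Lemma A.2 is an estimate of this kind for arbitrary weights. Lemma A.4 uses the classical passage from a drift inequality to an exponential supermartingale, as in Hajek (1982). What we add is the coupling through shared random weights, which separates these estimates from the clustering.

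## 3 Clustered Federated Learning on Heterogeneous Data

### 3.1 The FOCUS algorithm

There are $E$ agents and $M\ge2$ models. Agent $e$ has a population loss $\mathcal L_e:\mathbb R^d\to[0,\infty)$ with minimizer $\theta_e^*$. The algorithm starts from fixed models $w_m^{(0)}$ and labels $\pi_{em}^{(0)}=1/M$, and runs for $T$ rounds.

**E step.** The labels and aggregation weights become

$$
\pi_{em}^{(t+1)}=\frac{\pi_{em}^{(t)}\exp(-\mathcal L_e(w_m^{(t)}))}{\sum_j\pi_{ej}^{(t)}\exp(-\mathcal L_e(w_j^{(t)}))},
\qquad
a_{em}^{(t+1)}=\frac{\pi_{em}^{(t+1)}}{\sum_{e'}\pi_{e'm}^{(t+1)}}. \tag{1}
$$

**M step.** Starting from $w_m^{(t)}$, agent $e$ takes $K$ steps $\theta\leftarrow\theta-\eta(\nabla\mathcal L_e(\theta)+\xi)$ and reaches $\theta_{em}$. Here $\xi$ is the error of the average gradient over a fresh batch of $n_e$ samples. The server sets

$$
w_m^{(t+1)}=\sum_e a_{em}^{(t+1)}\theta_{em}. \tag{2}
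$$

This is the model used in the proofs of Chu et al., which put population losses in the E step and treat each $\xi$ as conditionally centered. If a fixed dataset is reused instead, one can take $\mathcal L_e$ to be the empirical loss and set $\xi=0$.

### 3.2 The published claim

**Assumption 3.1 (Curvature).** For some $0<\mu\le L$, every loss satisfies $\mu I\preceq\nabla^2\mathcal L_e\preceq LI$.

**Assumption 3.2 (Separation).** The agents are partitioned into nonempty clusters $S_1,\dots,S_M$. Their centers $w_1^*,\dots,w_M^*$ are at pairwise distance at least $R$, and $\|\theta_e^*-w_m^*\|\le r$ for $e\in S_m$.

**Assumption 3.3 (Bounded variance and loss).** A single-sample gradient has variance at most $\sigma^2$, and $\mathcal L_e(w_m^{(t)})\le G$ almost surely for all $e,m,t$.

Chu et al. write simply $\mathcal L_e\le G$. No strongly convex function is bounded on $\mathbb R^d$, so we require this only at the server iterates.

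Write $\gamma_m=|S_m|$, $\kappa=L/\mu$, $n=\min_e n_e$, and

$$
b_m=\|w_m^{(0)}-w_m^*\|,\qquad
\alpha(\Delta)=\frac{\sqrt\mu\,R}{\sqrt\mu+\sqrt L}-r-\Delta .
$$

The *label bound* with parameter $\Delta$ at time $t$ is

$$
\pi_{em}^{(t)}\ge\frac1{1+(M-1)\exp(-\mu R\Delta t)}
\qquad\text{for all } m \text{ and } e\in S_m. \tag{3}
$$

Suppose that Assumptions 3.1–3.3 hold, that all $b_m\le\alpha(\Delta_0)$ for some $\Delta_0>0$, and that $\eta\le\min\{1/(2(\mu+L)),\beta/\sqrt T\}$. The published theorem asserts (3) with $\Delta=\Delta_0$ and $t=T$, together with

$$
\mathbb E\|w_m^{(T)}-w_m^*\|^2\le(1-\eta A)^{KT}(b_m^2+B)+O(Kr)+\frac{ME\beta}{\sqrt T}\,O\!\left(K^3,\frac{\sigma^2}{n_e}\right), \tag{4}
$$

where

$$
A=\frac{2\gamma_m}{M}\frac{\mu L}{\mu+L},\qquad
B=\frac{GMTE\big(\frac{4L}\mu+\frac6{\mu(\mu+L)}\big)}{(1-\eta A)^K-\exp(-\mu R\Delta_0)}.
$$

We read (4) as presupposing that the denominator of $B$ is positive.

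## 4 Theoretical Analysis of FOCUS

We first state the convergence guarantees, and then show why they must differ from the published ones.

### 4.1 Convergence Analysis

Define

$$
H=\max_{e,m}\|\nabla\mathcal L_e(w_m^*)\|,\qquad
\zeta=\max_m\frac1{\mu\gamma_m}\Big\|\sum_{e\in S_m}\nabla\mathcal L_e(w_m^*)\Big\|.
$$

Smoothness gives $\zeta\le\kappa r$. If each center minimizes the total loss of its cluster, then $\zeta=0$.

**Definition 4.1.** A pair $\Delta,\varepsilon>0$ is *admissible* if

$$
\max\{b_1,\dots,b_M,\zeta\}\le\alpha(\Delta)-2\varepsilon
\quad\text{and}\quad CK\eta\le\varepsilon,
\qquad\text{where } C=H\Big(\kappa+\frac{4E}{\mu R\Delta}\Big).
$$

When $\eta\le\beta/\sqrt T$, the second condition holds for every $T$ if $\beta$ is small, and for every $\beta$ if $T$ is large.

**Linear models.** Let agent $e$ observe $x\sim\mathcal N(0,\delta^2I_d)$ and the response $x^\top\theta_e^*$ plus independent $\mathcal N(0,\sigma^2)$ noise. Under the squared loss, $\mathcal L_e(w)=\delta^2\|w-\theta_e^*\|^2+\sigma^2$. Thus $\mu=L=2\delta^2$ and $\alpha(\Delta)=R/2-r-\Delta$.

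**Theorem 4.2.** *In the linear model, let Assumption 3.2 hold and let $(\Delta,\varepsilon)$ be admissible. There is an $\eta_0>0$ such that, if $\eta\le\min\{\eta_0,\beta/\sqrt T\}$, then (3) holds for all $t\le T$ with probability $1-O(MK\beta^3/\sqrt T)$, and*

$$
\mathbb E\|w_m^{(T)}-w_m^*\|^2\le(1-2\eta\delta^2)^{2KT}(b_m^2+\delta^2)+O(r^2)+O\!\left(\frac{(E+M\beta^2)K\beta}{\sqrt T}\right).
$$

*Here $\eta_0$ depends only on $\delta,\sigma,H$ and an upper bound on $d/n$. The implied constants may also depend on $R,\Delta,\varepsilon$.*

**Remarks.** The exponent in (3) is $2\delta^2R\Delta t$, as in the published linear theorem. We initialize in balls of radius $R/2-r-\Delta$, as the original proof does. The weaker initialization in the original statement is insufficient (Example 5).

**Smooth and strongly convex loss functions.** The following is our main result.

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold, let all $b_m\le\alpha(\Delta_0)$ for some $\Delta_0>0$, and let $0<\eta\le1/L$.*

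*(i) With implied constants depending only on $\mu,L,R,G,\Delta_0$,*

$$
\mathbb E\|w_m^{(T)}-w_m^*\|^2\le(1-\eta\mu)^{2KT}(b_m^2+4G)+O(\zeta^2)+O\!\left(EK+\frac{M\sigma^2}n\right)\eta. \tag{5}
$$

*(ii) If $(\Delta,\varepsilon)$ is admissible, then (3) holds for all $t\le T$ with probability at least*

$$
1-\frac{4MD^2\sigma^2}{\mu n\varepsilon^4}\,\eta,
\qquad\text{where } D=\frac H\mu+r+\sqrt{\frac{2G}\mu}.
$$

*Proof sketch.* The actual run stays near its shadow in time-averaged square distance, whatever the labels are. While the shadow is near the centers, the wrong labels therefore decay geometrically. Their total effect on the shadow is $O(K\eta)$, which keeps it near the centers. Appendix A gives the full proofs of both theorems.

**Remarks.** Part (i) adds no hypothesis to the published theorem, and its expectation is not conditioned on any event. To compare it with (4), take $\eta\le\beta/\sqrt T$ and note that $\zeta^2\le\kappa^2r^2\le\kappa^2Rr$.

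- If $\gamma_m\le M$, then $(1-\eta\mu)^2\le1-2\eta\mu L/(\mu+L)\le1-\eta A$ and $B\ge4G$. So (5) implies (4).
- If $\eta=\beta/\sqrt T$, the first term of (5) is $O(\exp(-2\mu K\beta\sqrt T))$. For large $T$ the last term absorbs it, so (4) follows for every $\gamma_m$.

When the centers minimize the cluster losses, part (ii) gives every $\Delta<\Delta_0$ for sufficiently small steps. It gives $\Delta=\Delta_0$ if the initialization inequalities are strict. With exact gradients, its conclusion is deterministic.

### 4.2 Necessity of the Corrections

All examples have $d=K=1$, $M=2$, centers $0$ and $1$, and $\mathcal L_e(w)=\frac12(w-\theta_e^*)^2$ up to a constant. Thus $\mu=L=R=1$. Gradients are exact except in Example 4, and the iterates stay bounded, so Assumption 3.3 holds. The label bound says that each agent's log-odds for its own cluster are at least $\Delta t$.

**Example 1 (The rate cannot grow with $\gamma_m$).** Put 32 agents at each center, so that $r=0$ and $A=16$. Start at $(1/4,3/4)$, with $\Delta_0=1/8$ and $\eta=(\log T)/(8T)$. All optima are nonnegative, so $w_1^{(t+1)}\ge(1-\eta)w_1^{(t)}$. The left side of (4) is therefore at least $(1-\eta)^{2T}/16\sim T^{-1/4}/16$. Since $B=O(T)$ and $(1-\eta A)^T\le T^{-2}$, the right side is $O(T^{-1/2})$. Hence (4) fails for large $T$, for every $\beta>0$.

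**Example 2 (A margin is needed).** Put one agent at each center and start at $(0,1)$. Every $\Delta_0\le1/2$ is allowed. One round moves the models to $(x,1-x)$, where $x=\eta/(1+\exp(1/2))$. After two rounds the log-odds are $\frac12+(\frac12-x)=1-x$. So (3) fails whenever $\Delta>(1-x)/2$. At $\Delta=\Delta_0=1/2$ it fails for every positive step size.

The next two examples share an observation. Let $\eta=\beta/\sqrt T$, suppose all gradient errors equal a constant $\xi$, and suppose (3) holds for all $t\le T$ with a fixed $\Delta>0$. The weights $a_{em}^{(t)}$ are then within $O(\exp(-\Delta t))$ of the uniform weights on $S_m$. Unrolling (2) gives

$$
w_m^{(t)}=\bar\theta_m-\xi+O\big((1-\eta)^t+\eta\big),
$$

where $\bar\theta_m$ is the mean optimum in $S_m$. The time average of the error term tends to zero as $T\to\infty$. By (1) and (3), every agent in $S_m$ must therefore have smaller loss at $\bar\theta_m-\xi$ than at the other limit.

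**Example 3 (A condition on $\zeta$ is needed).** Give $S_1$ the optima $\pm0.4$ and $S_2$ the optimum $0.6$, so that $r=\zeta=0.4$. Start at the centers, with $\Delta_0=0.05$. The two limits would be $0$ and $0.6$, and the agent at $0.4$ prefers the wrong one. So the label claim fails for every $\beta,\Delta>0$.

**Example 4 (The label bound is not almost sure).** In Example 2, take $\Delta_0=1/4$, $n=1$, and the sample loss $\frac12(w-\theta_e^*+\xi)^2$ with $\xi$ a uniform sign. With positive probability all signs in the run are $+1$. The limits would then be $-1$ and $0$, and the agent at $0$ prefers the wrong one.

**Example 5 (Linear initialization).** The published linear theorem asks only that $b_m\le\min_{j\ne m}\|w_m^{(0)}-w_j^*\|-2(r+\Delta_0)$. With one agent at each center, the start $(-2,1)$ satisfies this for $\Delta_0=1/4$. The agent at $0$ prefers the second model, so (3) fails at $t=1$.

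## 5 Conclusion

Sharing the aggregation weights between FOCUS and a noiseless run separates the gradient noise from the clustering. Convergence then reduces to one recursion with a summable perturbation. The argument also identifies the contraction rate and the margin that the guarantee requires.

## References

- S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 2017.
- W. Chu, C. Xie, B. Wang, L. Li, L. Yin, A. Nourian, H. Zhao, and B. Li. FOCUS: Fairness via agent-awareness for federated learning on heterogeneous data. arXiv:2207.10265, 2022.
- A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.
- A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
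- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and P. Richtárik. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.
- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.
- O. Marfoq, G. Neglia, A. Bellet, L. Kameni, and R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
- Y. Ruan and C. Joe-Wong. FedSoft: Soft clustered federated learning with proximal local updating. *AAAI*, 2022.
- J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu, and T. Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.

## A Convergence Proof

### A.1 Key Lemmas

Put $\rho=1-\eta\mu$ and $q=\rho^K$, so that $1-q\le K\eta\mu$. The gradient step $\Phi_e(x)=x-\eta\nabla\mathcal L_e(x)$ is $\rho$-Lipschitz, because its Jacobian is symmetric with spectrum in $[0,\rho]$. Define the shadow sequence $\bar w$ and the deviation $z$ by

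$$
\bar w_m^{(0)}=w_m^{(0)},\qquad
\bar w_m^{(t+1)}=\sum_e a_{em}^{(t+1)}\Phi_e^K(\bar w_m^{(t)}),\qquad
z_m^{(t)}=w_m^{(t)}-\bar w_m^{(t)}.
$$

The weights are those of the actual run. Let $\mathcal F_t$ be the history of the first $t$ rounds. By (1), $a_{em}^{(t+1)}$ is $\mathcal F_t$-measurable.

Since $\|\Phi_e(x)-w_m^*\|\le\rho\|x-w_m^*\|+\eta H$, every $\Phi_e$ preserves the ball of radius $H/\mu$ about $w_m^*$. By strong convexity this ball contains every $\theta_e^*$, so $H/\mu\ge R-r\ge b_m$. Hence

$$
\|\bar w_m^{(t)}-w_m^*\|\le H/\mu, \tag{6}
$$

and the same holds for the local iterates of the shadow.

For a vector sequence $x$ and $t\ge1$, write $|x|_t=\big(\frac1t\sum_{s=0}^{t-1}\|x^{(s)}\|^2\big)^{1/2}$. This seminorm obeys the triangle inequality.

**Lemma A.1 (E step).** *Let $\Delta>0$ and $c=\mu R\Delta$. If $|w_j-w_j^*|_t\le\alpha(\Delta)$ for all $j$, then (3) holds at time $t$, and for every $m$,*

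$$
\Big\|\sum_e a_{em}^{(t)}\nabla\mathcal L_e(w_m^*)\Big\|\le\mu\zeta+4EH\exp(-ct).
$$

**Lemma A.2 (M step).** *For every probability vector $a$ and every $x$,*

$$
\Big\|\sum_e a_e\Phi_e^K(x)-w_m^*\Big\|\le q\|x-w_m^*\|+(1-q)\Big(\frac1\mu\Big\|\sum_e a_e\nabla\mathcal L_e(w_m^*)\Big\|+\kappa HK\eta\Big).
$$

**Lemma A.3 (Noise).** *Under the variance bound of Assumption 3.3, with $\nu=\eta\sigma^2/(\mu n)$,*

$$
\mathbb E\big[\|z_m^{(t+1)}\|^2\mid\mathcal F_t\big]\le q\|z_m^{(t)}\|^2+(1-q)\nu .
$$

**Lemma A.4 (Running averages).** *Let $X_t\in[0,1]$ be adapted, with $X_0=0$ and $\mathbb E[X_{t+1}\mid\mathcal F_t]\le qX_t+(1-q)v$. For $0<u\le1$,*

$$
\mathbb P\Big(\max_{1\le t\le T}\frac1t\sum_{s<t}X_s>u\Big)\le\frac{4v}{u^2}.
$$

### A.2 Completing the Proof of Theorem 4.3

**Step 1: the induction.** Fix an admissible pair $(\Delta,\varepsilon)$ and put $c=\mu R\Delta$. Let $\Omega$ be the event that $|z_m|_t\le\varepsilon$ for all $m$ and $1\le t\le T$. We claim that on $\Omega$, for all $t\le T$, the label bound (3) holds and

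$$
\|\bar w_m^{(t)}-w_m^*\|\le q^tb_m+(1-q^t)\zeta+CK\eta\qquad\text{for all } m. \tag{7}
$$

Both statements are clear at $t=0$. Suppose (7) holds at all times before $t$. By admissibility its right side is at most $\alpha(\Delta)-\varepsilon$, so $|w_m-w_m^*|_s\le\alpha(\Delta)$ for all $m$ and $1\le s\le t$. Lemma A.1 gives (3) at these times. Together with Lemma A.2, it also gives

$$
\|\bar w_m^{(s)}-w_m^*\|\le q\|\bar w_m^{(s-1)}-w_m^*\|+(1-q)(\zeta+\kappa HK\eta)+4EHK\eta\exp(-cs).
$$

Unrolling this and using $\sum_{s\ge1}\exp(-cs)\le1/c$ proves (7) at time $t$.

**Step 2: taking expectations.** By (7) on $\Omega$ and (6) on its complement,

$$
\|w_m^{(T)}-w_m^*\|\le q^Tb_m+Y,\qquad
Y=\zeta+CK\eta+\|z_m^{(T)}\|+\frac H\mu\mathbf 1_{\Omega^c}.
$$

For any $B_0>0$ we have $2q^Tb_mY\le q^{2T}B_0+R^2Y^2/B_0$, since $b_m\le R$. Therefore

$$
\begin{aligned}
\mathbb E\|w_m^{(T)}-w_m^*\|^2\le{}&q^{2T}(b_m^2+B_0)\\
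&+4\Big(1+\frac{R^2}{B_0}\Big)\Big(\zeta^2+\varepsilon CK\eta+\mathbb E\|z_m^{(T)}\|^2+\frac{H^2}{\mu^2}\mathbb P(\Omega^c)\Big).
\end{aligned}\tag{8}
$$

Steps 1 and 2 have not used Assumption 3.3.

**Step 3: the noise.** Lemma A.3 gives $\mathbb E\|z_m^{(T)}\|^2\le\nu$. Strong convexity and the loss bound give $\|w_m^{(t)}-\theta_e^*\|\le\sqrt{2G/\mu}$ for all $e$. Taking $e\in S_m$ and using (6), we see that $\|w_m^{(t)}-w_m^*\|$ and $\|z_m^{(t)}\|$ are both at most $D$.

Apply Lemma A.4 with $X_t=\|z_m^{(t)}\|^2/D^2$, $v=\nu/D^2$ and $u=\varepsilon^2/D^2\le1$. A union bound over $m$ gives

$$
\mathbb P(\Omega^c)\le4MD^2\nu/\varepsilon^4 .
$$

With Step 1, this proves (ii).

For (i), take $\Delta=\Delta_0/2$ and $\varepsilon=\Delta_0/8$. We have $H\le L\max_{e,m}\|w_m^*-\theta_e^*\|\le L(R+\sqrt{2G/\mu})$, so $D=O(1)$ and $C=O(E)$. If the pair is admissible, (8) with $B_0=4G$ gives (5).

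If it is not, then $\zeta>\Delta_0/4$ or $CK\eta>\varepsilon$, because $\alpha(\Delta)-2\varepsilon\ge\max_m b_m+\Delta_0/4$. In that case (5) follows from

$$
\|w_m^{(T)}-w_m^*\|^2\le D^2\le D^2\big(16\zeta^2/\Delta_0^2+CK\eta/\varepsilon\big).\qquad\blacksquare
$$

### A.3 Deferred Proofs of Key Lemmas

**Proof of Lemma A.1.** Write $\alpha=\alpha(\Delta)$, and take $e\in S_m$ and $j\ne m$. The triangle inequality gives $|w_m-\theta_e^*|_t\le\alpha+r$ and $|w_j-\theta_e^*|_t\ge R-r-\alpha>0$. Unrolling (1) and using Assumption 3.1,

$$
\frac1t\log\frac{\pi_{em}^{(t)}}{\pi_{ej}^{(t)}}
=\frac1t\sum_{s<t}\big(\mathcal L_e(w_j^{(s)})-\mathcal L_e(w_m^{(s)})\big)
\ge\frac{x^2-y^2}2,
$$

where $x=\sqrt\mu(R-r-\alpha)$ and $y=\sqrt L(\alpha+r)$. Now $x-y=(\sqrt\mu+\sqrt L)\Delta\ge2\sqrt\mu\,\Delta$ and $x+y\ge\sqrt\mu R$. Hence $\pi_{ej}^{(t)}\le\exp(-ct)\,\pi_{em}^{(t)}$, and summing over $j\ne m$ gives (3).

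In particular, every wrong label is at most $\exp(-ct)$. So the column $p=(\pi_{em}^{(t)})_e$ satisfies

$$
\|p-\mathbf 1_{S_m}\|_1\le(\gamma_mM+E)\exp(-ct)\le2\gamma_mE\exp(-ct).
$$

After normalization,

$$
\Big\|\frac p{\|p\|_1}-\frac{\mathbf 1_{S_m}}{\gamma_m}\Big\|_1
\le\frac{\big|\|p\|_1-\gamma_m\big|+\|p-\mathbf 1_{S_m}\|_1}{\gamma_m}\le4E\exp(-ct).
$$

The second claim now follows from the definitions of $\zeta$ and $H$. ∎

**Proof of Lemma A.2.** Fix $e$, and put $g_e=\nabla\mathcal L_e(w_m^*)$ and $y_k=w_m^*-(1-\rho^k)g_e/\mu$. Then $\|y_k-w_m^*\|\le HK\eta$ for $k\le K$, and direct substitution gives

$$
y_{k+1}-\Phi_e(y_k)=\eta\big(\nabla\mathcal L_e(y_k)-g_e-\mu(y_k-w_m^*)\big).
$$

The map $\nabla\mathcal L_e-\mu\,\mathrm{id}$ is $L$-Lipschitz, so this vector has norm at most $\eta LHK\eta=(1-\rho)\kappa HK\eta$. Thus

$$
\|\Phi_e^{k+1}(x)-y_{k+1}\|\le\rho\|\Phi_e^k(x)-y_k\|+(1-\rho)\kappa HK\eta .
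$$

Iterating from $y_0=w_m^*$ gives

$$
\Big\|\Phi_e^K(x)-w_m^*+\frac{1-q}\mu g_e\Big\|\le q\|x-w_m^*\|+(1-q)\kappa HK\eta .
$$

Average with the weights $a_e$ and apply the triangle inequality. ∎

**Proof of Lemma A.3.** Let $\theta$ and $\bar\theta$ be corresponding local iterates of the actual run and the shadow. Conditionally on the past, $\xi$ is centered with variance at most $\sigma^2/n$. So

$$
\mathbb E\|\Phi_e(\theta)-\eta\xi-\Phi_e(\bar\theta)\|^2
\le\rho^2\|\theta-\bar\theta\|^2+\frac{\eta^2\sigma^2}n
\le\rho\|\theta-\bar\theta\|^2+(1-\rho)\nu .
$$

Iterate $K$ times. Then average over agents by Jensen's inequality, using that the weights are $\mathcal F_t$-measurable. ∎

**Proof of Lemma A.4.** We may assume $v\le u/2$, since otherwise the bound exceeds $1$. Put $h=1-q$ and $\lambda=hu/2\ge hv$, and define

$$
W_t=(1+X_t)\exp\Big(\frac h2\sum_{s<t}X_s\Big),\qquad V_t=\mathrm e^{-\lambda t}(W_t-1)\ge0 .
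$$

For $x\in[0,1]$,

$$
1+qx+hv\le(1+x)(1+hv-hx/2)\le(1+x)\,\mathrm e^{hv-hx/2}.
$$

Hence $\mathbb E[W_{t+1}\mid\mathcal F_t]\le\mathrm e^{hv}W_t$, and so

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+(\mathrm e^{hv}-1)\,\mathrm e^{-\lambda(t+1)}.
$$

Let $\tau$ be the first $t$ with $X_0+\dots+X_t>u(t+1)$. Since $V_0=0$, optional stopping and convexity of the exponential give

$$
\mathbb EV_{\tau\wedge T}\le\frac{\mathrm e^{hv}-1}{\mathrm e^\lambda-1}\le\frac{hv}\lambda=\frac{2v}u .
$$

On $\{\tau<T\}$, the minimality of $\tau$ forces $X_\tau>u$. Since $\log(1+x)\ge x/2$ on $[0,1]$,

$$
\log W_\tau\ge\frac q2X_\tau+\frac h2\sum_{s\le\tau}X_s\ge\frac u2+\lambda\tau .
$$

So $V_\tau\ge\mathrm e^{u/2}-1\ge u/2$ on this event. Markov's inequality gives $\mathbb P(\tau<T)\le4v/u^2$. ∎

### A.4 Convergence of Linear Models (Theorem 4.2)

Steps 1 and 2 apply unchanged. We replace Step 3 by a standard fourth-moment estimate.

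For a random vector $U$, write $N(U)=(\mathbb E\|U\|^4)^{1/2}$. Expanding the square gives

$$
\|U+\xi\|^4\le\|U\|^4+4\|U\|^2\langle U,\xi\rangle+8\|U\|^2\|\xi\|^2+3\|\xi\|^4 .
$$

If $\mathbb E[\xi\mid U]=0$, taking expectations and applying Cauchy–Schwarz yields

$$
N(U+\xi)\le N(U)+4N(\xi). \tag{9}
$$

Let $\theta$ and $\bar\theta$ be corresponding local iterates, put $z=\theta-\bar\theta$, and condition on the past. A sample gradient at $\theta$ is $2x$ times a centered Gaussian scalar of variance $\mathcal L_e(\theta)$. By Cauchy–Schwarz and Gaussian eighth moments, the centered sample gradient has $N=O(d\delta^2\mathcal L_e(\theta))$. Applying (9) along the batch gives $N(\xi)=O(d\delta^2\mathcal L_e(\theta)/n)$.

Both $\bar\theta$ and $\theta_e^*$ lie in the ball of (6), so $\|\theta-\theta_e^*\|\le\|z\|+2H/\mu$. Therefore

$$
N(\xi)\le\Lambda(1+\|z\|^2),
$$

where $\Lambda>0$ depends only on $\delta,\sigma,H$ and an upper bound on $d/n$.

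Set $\eta_0=\min\{1/(2\mu),\mu/(8\Lambda)\}$, and now let $\nu=4\Lambda\eta/\mu$. For $\eta\le\eta_0$ we have $\rho^2+4\Lambda\eta^2\le\rho$. By (9), the deviation $z'$ after one local step satisfies

$$
N(z')\le\rho^2\|z\|^2+4\Lambda\eta^2(1+\|z\|^2)\le\rho\|z\|^2+(1-\rho)\nu .
$$

Squaring and using convexity gives $\mathbb E\|z'\|^4\le\rho\|z\|^4+(1-\rho)\nu^2$. Iterating and averaging as in Lemma A.3,

$$
\mathbb E\big[\|z_m^{(t+1)}\|^4\mid\mathcal F_t\big]\le q\|z_m^{(t)}\|^4+(1-q)\nu^2 .
$$

It follows that $\mathbb E\|z_m^{(T)}\|^2\le\nu$, and that $\|z_m^{(t)}\|^4-t(1-q)\nu^2$ is a supermartingale. Stop it when $\|z_m^{(t)}\|$ first exceeds $\varepsilon$, or at time $T$. Markov's inequality and a union bound give

$$
\mathbb P(\Omega^c)\le\frac{MT(1-q)\nu^2}{\varepsilon^4}=O(MKT\eta^3)=O\!\left(\frac{MK\beta^3}{\sqrt T}\right).
$$

Step 1 now gives the label bound. Inequality (8), with $B_0=\delta^2$ and $\zeta\le r$, gives the model bound. ∎
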